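# Information Loss in Link Reversal: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wellman showed that reversing a link in a qualitative probabilistic network loses information whenever any other influence or synergy from the predecessors of its endpoints onto those endpoints is unambiguous. His proof has five cases and four constructions. We derive the theorem from one construction: toss a fair coin for every variable, then conditionally overwrite one coin. The argument covers all signs and all domains, discrete or continuous, with at least two values. We also settle the converse. When all those other relations are ambiguous, information is lost exactly if the reversed link has sign $+$ or $-$ and its original source has at least three values.

## 1 Qualitative Networks

A *qualitative probabilistic network* (QPN) [5] describes a family of joint distributions by attaching signs to a directed acyclic graph. Queries are answered by transforming the graph and recomputing the signs. Since few signs are available, the transformed network may admit distributions that the original excluded.

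For link reversal, Wellman [6, Theorem 6.1] showed that this happens in all but degenerate situations. His proof, the only one we know of, takes five kinds of relation in turn. For each it exhibits an offending distribution with representative signs and binary endpoints, leaving the other signs to analogy.

We avoid this division by making all variables but one mutually independent. Nearly every constraint of the reversed network then holds automatically, and one $0/1$ function remains free. Two choices of this function give opposite signs to any selected relation of the original network, and one of the two choices always works.

Sections 2 and 3 fix the definitions, and Section 4 states the results. The proofs, in Appendix A, use no earlier result about QPNs.

## 2 Influences and Synergies

Each variable ranges over a fixed Borel set of reals with at least two elements. Only the order of the values matters. We treat decisions as randomized and ignore the value node, which reversal does not affect.

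A number *has sign* $+$, $-$, or $0$ if it is $\geq 0$, $\leq 0$, or $=0$, respectively. Every number has the ambiguous sign "?". Write $\Delta_a f$ for the change in $f$ when $a$ is raised from one value to another, the other arguments staying fixed. Write $\mathit{pred}(n)$ for the direct predecessors of node $n$.

**Definition 1 (influence)** *An influence of $a$ on $n$ with sign $\delta_{a,n}$ requires $\Delta_a \Pr(n>t\mid \mathit{pred}(n))$ to have that sign, for all $t$ and all choices of values.*

**Definition 2 (synergy)** *A synergy of $a$ and $b$ on $n$ with sign $\delta_{\{a,b\},n}$ requires $\Delta_a\Delta_b \Pr(n>t\mid \mathit{pred}(n))$ to have that sign, for all $t$ and all choices of values.*

These are the definitions of [6], written with upper tails. Links carry the signs $+$, $-$, or "?", and a missing link is an influence of sign $0$. A distribution is *consistent* with a QPN if it factors into conditional distributions, one for each node given its predecessors, that satisfy all the relations. None of the inequalities is strict, so *a conditional distribution that ignores its predecessors satisfies every relation*.

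## 3 Link Reversal

Let $c\to d$ be a link of the QPN $G$, with no other directed path from $c$ to $d$. Put

$$X=(\mathit{pred}(c)\cup \mathit{pred}(d))\setminus\{c\},$$

and let $x$ denote an assignment of values to $X$. No member of $X$ is a descendant of $c$ or $d$.

Reversal produces a network $G''$ in which $d$ has predecessors $X$ and $c$ has predecessors $X\cup\{d\}$. The rules of [6] for the relations on $c$ amount to

$$\delta''_{d,c}=\delta_{c,d},\qquad
\delta''_{a,c}=\begin{cases}\delta_{a,c}&\text{if }\delta_{a,d}=0,\\ ?&\text{otherwise,}\end{cases}
\qquad\text{every synergy on }c\text{ is ?.}\tag{1}$$

Further rules update the relations on $d$, where an old "?" stays "?". We will not need their details. Relations on other nodes do not change.

## 4 Spurious Distributions

### 4.1 The Reversal Theorem

A distribution is *spurious* if it is consistent with $G''$ but not with $G$. The reversal *loses information* if a spurious distribution exists.

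Call the relations of $G$ on $c$ or $d$ that involve members of $X$ the *side relations*. Their signs are

$$\delta_{a,c},\qquad \delta_{a,d},\qquad \delta_{\{a,c\},d},\qquad \delta_{\{a,b\},c},\qquad \delta_{\{a,b\},d},\tag{2}$$

where $a$ and $b$ are distinct members of $X$.

**Theorem 4.1 (Wellman)** *If some side relation has a sign other than "?", then reversing $c\to d$ loses information.*

The closest precursor of our construction is in Wellman's three synergy cases, which add mass to one cell of a uniform distribution. We instead alter only the conditional distribution of $c$, so the updated relations on $d$ need no checking. The role of missing links is familiar from unsigned networks, where flipping a link preserves the model exactly when its endpoints have the same other predecessors [2].

### 4.2 The Converse

Wellman's proof also asserts that nothing is lost when all side relations are "?". That step assumes reversal is sound. Carter [1] has pointed out that it need not be for non-binary variables, because positive influence is not symmetric (see also Lehmann [4]). The converse is in fact false in general. The next result determines when it holds.

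**Proposition 4.2** *Suppose all side relations are "?". Then reversing $c\to d$ loses information iff $\delta_{c,d}\in\{+,-\}$ and $c$ has at least three values.*

When all side relations are "?", the same is true in $G''$, and a second reversal restores $G$. If moreover $c$ and $d$ are both binary, or $\delta_{c,d}={?}$, two applications of the proposition show that $G$ and $G''$ admit the same distributions.

### 4.3 A Remark on Reduction

Wellman states a companion result for *reduction*, which sums out a node $c$ whose only successor is $d$ [6, Theorem 6.2]. It says that information is lost iff, for some $a$, the link $a\to d$ and the path $a\to c\to d$ have opposite signs in $\{+,-\}$, and $a$ or $d$ is non-binary. We do not reprove this, because for fixed domains both implications fail as stated.

- Take $a,c\in\{0,1,2\}$ and $d\in\{0,1\}$, with $\delta_{a,c}=\delta_{a,d}=+$, $\delta_{c,d}=-$, and ambiguous synergy. Given any $f(a)\in[0,1]$, set $c=a$ and let $\Pr(d=1\mid a,c)$ be $0$, $f(a)$, or $1$ as $a<c$, $a=c$, or $a>c$. All relations hold, and $\Pr(d=1\mid a)=f(a)$. The condition is met, yet nothing is lost.
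- Take a chain $a\to c\to d$ of positive links, with $a,d\in\{0,1,2\}$ and $c$ binary. The reduced network is a positive link $a\to d$, which admits $d=a$ with $a$ uniform. The chain forces the matrix $\Pr(d\mid a)$ to have rank at most two. The condition fails, yet information is lost.

## 5 Summary

One pair of coin-tossing distributions shows that reversal loses information whenever a side relation is unambiguous, whatever the kind or sign of that relation. When all side relations are ambiguous, the only remaining loss comes from reversing a monotone link out of a non-binary variable.

## A Proofs

Rescale the variables, preserving order, so that each has $0$ and $1$ among its values. A *coin* is a variable uniform on $\{0,1\}$, and $[\,\cdot\,]$ denotes the indicator of a condition.

**Theorem 4.1** *If some side relation has a sign other than "?", then reversing $c\to d$ loses information.*

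PROOF For a $0/1$ function $h(x)$, define a distribution $P_h$ as follows. Toss an independent coin for every variable. Then, if $h(x)=1$ and $d\geq1$, overwrite $c$ with $1$ (or with $0$, if $\delta_{c,d}=-$).

**after reversal:** $P_h$ factors along $G''$. Every node but $c$ ignores its predecessors, and so satisfies its relations. Node $c$ takes values in $\{0,1\}$, with

$$\Pr(c=1\mid d,x)=\tfrac12\pm\tfrac12\,h(x)\,[d\geq1]\tag{3}$$

for all $d$ and $x$. This is monotone in $d$ in the required direction. By (1), $P_h$ is therefore consistent with $G''$ provided that

$$\text{(3) obeys the sign }\delta_{a,c}\text{ for every }a\in X\text{ with }\delta_{a,d}=0.\tag{4}$$

**before reversal:** Counting the four outcomes of the coins for $c$ and $d$ gives the following values.

| | $h(x)=0$ | $h(x)=1$, writing $1$ | $h(x)=1$, writing $0$ |
|---|:-:|:-:|:-:|
| $p=\Pr(c=1\mid x)$ | $1/2$ | $3/4$ | $1/4$ |
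| $q=\Pr(d=1\mid c=1,x)$ | $1/2$ | $2/3$ | $0$ |
| $r=q-\Pr(d=1\mid c=0,x)$ | $0$ | $2/3$ | $-2/3$ |

Thus *each of $p,q,r$ is a constant plus a nonzero multiple of $h$.* Every $0/1$ assignment to $(c,x)$ has positive probability, and $X$ contains no descendant of $c$ or $d$. Any factorization of $P_h$ along $G$ must therefore use these conditional probabilities. The relations (2) then prescribe, respectively, the signs of

$$\Delta_a p,\qquad \Delta_a q,\qquad \Delta_a r,\qquad \Delta_a\Delta_b p,\qquad \Delta_a\Delta_b q,\tag{5}$$

with all differences taken from $0$ to $1$.

**choice of $h$:** Select a side relation $R$ whose sign is not "?", taking one of the form $\delta_{a,d}=0$ if there is one. With $R$ written as in (2), consider the two candidates

$$h=[a\geq1]\qquad\text{and}\qquad h=[a<1],$$

each multiplied by $[b\geq1]$ if $R$ involves $b$. They give opposite nonzero values to the difference in (5) that $R$ constrains. So at least one candidate violates $R$, and both do if $R$ has sign $0$.

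If no $\delta_{a,d}$ is zero, (4) is vacuous. Both candidates are consistent with $G''$, and one that violates $R$ is spurious.

Otherwise $R$ is $\delta_{a,d}=0$, and both candidates violate it. Since $a\in X$, we have $\delta_{a,c}\neq0$. Expression (3) involves no member of $X$ but $a$, and it is nondecreasing in $a$ for one candidate and nonincreasing for the other. One of them satisfies (4), and is spurious. $\square$

**Proposition 4.2** *Suppose all side relations are "?". Then reversing $c\to d$ loses information iff $\delta_{c,d}\in\{+,-\}$ and $c$ has at least three values.*

PROOF

**(if):** Choose values $c_1<c_2<c_3$ of $c$, and make all other variables independent coins. Let $c$ be uniform on $\{c_1,c_3\}$ when $d<1$ and on $\{c_2,c_3\}$ when $d\geq1$, exchanging the two sets if $\delta_{c,d}=-$. This distribution is consistent with $G''$. At $c_1,c_2,c_3$, however, $\Pr(d=1\mid c,x)$ takes the values $0,1,\frac12$ or $1,0,\frac12$. Neither sequence is monotone, so the distribution is spurious.

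**(only if):** Suppose $\delta_{c,d}={?}$ or $c$ is binary, and take any distribution consistent with $G''$. Refactor the distribution of $(c,d)$ given $x$ as that of $c$ given $x$ times that of $d$ given $(c,x)$, keeping all other factors. Every member of $X$ is a predecessor of both $c$ and $d$ in $G$, so this is a factorization along $G$. Only the relation $\delta_{c,d}$ needs checking, and we may assume it is $+$ or $-$, with $c$ binary.

Fix $x$ and $t$, and take expectations given $x$. Put $g(d)=\Pr(c=1\mid d,x)$, $k(d)=[d>t]$, and $p=E\,g(d)$. If $p$ is $0$ or $1$, we can choose the factor for $d$ to ignore $c$ at this $x$. Otherwise let $d'$ be an independent copy of $d$. Bayes's rule and the identity behind Chebyshev's covariance inequality [3] give

$$\begin{aligned}
p(1-p)\,\Delta_c\Pr(d>t\mid c,x)&=E(gk)-E(g)\,E(k)\\
&=\tfrac12\,E\big((g(d)-g(d'))(k(d)-k(d'))\big).
\end{aligned}$$

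Here $k$ is nondecreasing, and $g$ is monotone in the direction $\delta''_{d,c}=\delta_{c,d}$. The last expression therefore has sign $\delta_{c,d}$, and the distribution is consistent with $G$. $\square$
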